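# A cube root law for the fragmentation of random floating point expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual linear time addition of floating point expansions starts from the least significant component. It is known from practice to cut its result into many short components. We determine how many, on average.

Arithmetic is binary with precision $p$, ties to even and unbounded exponents. The operands are independent random $n$-bit numbers with random scale factors, and no compression is applied. We let $p\to\infty$ with $n$ large enough, for instance $n=p^2$.

A running sum of $t$ operands has $(1+o(1))\,tn/p$ components on average while $t=o(p^{2/3})$. When $t/p^{2/3}\to\infty$ and $t\le 2^p$, it has $(0.5786\ldots+o(1))\,np^{-1/3}$ components, or one for every $1.728\ldots p^{1/3}$ bits. The constant comes from the Airy function, and we also obtain the transition between the two regimes. Pairwise summation is worse: a suitable number $\Theta(p)$ of operands yields $\Omega(n)$ components.

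## Introduction

We start from a small example that shows components becoming shorter. We then recall what is known and describe the results.

### Motivation

Take a decimal machine with three digits, and add $123000+456$ to $7890+1.23$. We accumulate the four components from the smallest to the largest and keep each rounding error. The accumulator goes through $457$, $8350$ and $131000$, and the exact result comes out as
$$131000+350-3+0.23 .$$
Three components would have been enough, namely $131000+347+0.23$.

Boldo, Daumas, Moreau-Finot and Théry [1, §1.3] report this behaviour for operators that work from the least significant end. It is one of their reasons for building operators that work from the other end. They do not measure it.

Yet the cost of an addition is proportional to the length of its operands. If results are fed back into the operator, how short do the components become? One could expect them to keep a fixed fraction of their $p$ bits, or to decay to a few bits each. For a running sum of random numbers, neither happens.

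### Prior art

**Floating point expansions.** Exact arithmetic on expansions was developed by Priest [2] and Shewchuk [3]. The operator studied here is Shewchuk's Fast-Expansion-Sum with zero elimination. Its result is no longer than its two operands together, and a non-overlapping expansion has at most one component per bit.

Later work deals with renormalization [4, 5] and with machine proofs for networks of fixed size [6]. Yang [7] also remarks that a non-overlapping expansion may use its significands poorly. Shortest representations of a given integer are understood [8]. I know of no analysis of the average length that the addition operator produces.

**Coalescing particles.** Physicists have studied particles on a line that diffuse, react on contact and are injected at a constant rate. Rácz [9] solved an annihilating model. Doering, ben-Avraham and Burschka [10, 11] solved the coalescing one by following the probability that an interval is empty.

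That method, equation (10) below and its Airy solution are theirs. The work here is to prove that the floating point operator obeys this equation despite carries, ties and repeated rounding.

### Contributions

Each operand is a uniform $n$-bit integer shifted by a uniform amount smaller than $R$. We assume
$$p\to\infty,\qquad R\ge p\log^2p,\qquad R\,p^{2/3}\log p=o(n).\tag{H}$$
Logarithms are in base 2.

The first contribution is the asymptotic mean length of a running sum of $t\le2^p$ operands (Theorem 4). For $t\gg p^{2/3}$ it is
$$\Big(\frac32\Big)^{1/3}\frac{\Gamma(2/3)}{\Gamma(1/3)}\;\frac{n}{p^{1/3}},$$
although about $n/p$ components can hold the same value.

The second contribution concerns pairwise summation. Its mean length stays proportional to $tn/p$ until $t$ is a constant fraction of $p$ (Theorem 5). At that point it is within a constant factor of one component per bit.

Section 1 is deterministic and describes how one addition moves the exponents of the components. Section 2 treats random operands.

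## 1 Definitions and deterministic properties

### 1.1 Floating point numbers

A **float** is a number $a2^e$ with $a,e\in\mathbb Z$ and $|a|<2^p$. We assume $p\ge8$ and write $\circ(s)$ for rounding to nearest, ties to even.

For a non-zero dyadic $x$, its **exponent** is $\operatorname{ex}(x)=\lfloor\log|x|\rfloor$, and $\operatorname{lsb}(x)$ is the largest power of two that divides it. We set $\operatorname{lsb}(0)=\infty$.

The rounding error of a sum of two floats is a float. We also use three elementary facts.

- **(R1)** If $s$ is a multiple of a power of two, so is $\circ(s)$.
- **(R2)** If $|s|\le2^{e+1}$, then $|s-\circ(s)|\le2^{e-p}$. A float of magnitude at least $2^e$ is a multiple of $2^{e-p+1}$.
- **(R3)** $|s-\circ(s)|<\operatorname{lsb}(\circ(s))/2$. The inequality is strict because ties go to even.

### 1.2 Floating point expansions

An **expansion** is a list $(x_1,\dots,x_N)$ of non-zero floats with $|x_j|<\operatorname{lsb}(x_{j+1})$. Its value is their sum and its **length** is $N$. We call it **spaced** if moreover
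$$|x_1+\dots+x_j|<\tfrac34\operatorname{lsb}(x_{j+1})\qquad(j<N).$$
In a spaced expansion,
$$\tfrac14|x_j|<|x_1+\dots+x_j|<\min\big(\tfrac74|x_j|,\;2^{\operatorname{ex}(x_j)+1}\big).\tag1$$
If $|x_j|$ is not a power of two, the middle term also exceeds $2^{\operatorname{ex}(x_j)}$.

Let $Z\ge0$ be an integer with bits $z_j$, where $z_j=0$ for $j<0$. Position $j$ is a **change** of $Z$ if $z_j\ne z_{j+1}$. Write $\|Z\|_c$ for the distance from $Z$ to $2^c\mathbb Z$. If $j$ is the highest change with $j\le c-2$, then
$$2^j\le\|Z\|_c\le2^{j+1}.\tag2$$
If there is no such change, $\|Z\|_c=0$. We define $\varphi_Z(e)$ as the highest change at or below $e-p-1$, and as $-\infty$ if there is none.

The **greedy expansion** of an integer $Y\ge0$ is obtained by rounding $Y$, then rounding the remainder, and so on. It is spaced, and its exponents are at least $p$ apart.

Suppose that a remainder has magnitude in $[2^e,2^{e+1}]$. The corresponding component has magnitude in the same interval, and the next remainder has magnitude $\|Y\|_{e-p+1}$. By (2), the components can therefore be given **ranks**
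$$e,\quad\varphi_Y(e),\quad\varphi_Y(\varphi_Y(e)),\quad\dots$$
starting from the highest change $e$ of $Y$. A component of rank $e'$ has magnitude in $[2^{e'},2^{e'+1}]$.

### 1.3 The addition operator

To add expansions $X$ and $Y$, merge them by increasing magnitude into $g_1,\dots,g_m$. In a tie, the component of $Y$ comes first. Starting from $Q_0=0$, let
$$s_i=Q_{i-1}+g_i,\qquad Q_i=\circ(s_i),\qquad h_i=s_i-Q_i .$$
The result $X\uplus Y$ is the list $(h_1,\dots,h_m,Q_m)$ with its zeros removed. Note that $h_1=0$. We put
$$S_i=g_1+\dots+g_i,\qquad H_i=h_1+\dots+h_i=S_i-Q_i .$$

We need a property of the operands that survives iteration. The one stated in [3, Theorem 13] requires components with touching bit ranges to be powers of two. We avoid it, because with $p=4$ the operator sends $(1,40)$ and $(1,-52)$ to $(2,-12)$.

**Theorem 1 (Closure).** *If $X$ and $Y$ are spaced expansions, so is $X\uplus Y$.*

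*Proof.* Let $\omega_i$ be the smallest lsb among $Q_i,g_{i+1},\dots,g_m$. By (R1), $\omega_i$ is non-decreasing, and everything output after $h_i$ is a multiple of $\omega_i$. It suffices to prove by induction that
$$|h_i|<\omega_i\qquad\text{and}\qquad|H_i|<\tfrac34\omega_i .$$
This is clear if $h_i=0$. Otherwise we scale so that $\omega_i=1$.

If $|h_i|<1/2$, then $|h_i|\le1/2-\omega_{i-1}$, because $h_i$ is a non-zero multiple of $\omega_{i-1}$. In this case we get the stronger bound $|H_i|<\omega_i/2$.

Call the step *critical* if $|h_i|\ge\omega_i/2$. At a critical step, (R2) gives $|s_i|>2^{p-1}\omega_i$, and (R3) gives an index $j>i$ with $\operatorname{lsb}(g_j)=\omega_i$. Suppose that step $i$ is critical. Let $A$ be the operand containing $g_j$, and let $B$ be the other one.

All of $g_1,\dots,g_i$ have magnitude at most $|g_j|<2^p$. Those from $A$ have magnitude below $1$, and their partial sums are below $3/4$ in magnitude. The partial sums of those from $B$ are below $2^p-1/4$. Indeed, if the last term has lsb $\omega\ge1$, the bound is $2^p-\omega+\frac34\omega$, and otherwise it is $2^{p-1}$. Hence $|S_i|<2^p+1/2$.

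We claim that
$$|H_{i-1}|<\max(\omega_{i-1}/2,\;1/4).\tag3$$
Let $l<i$ be the last index with $h_l\ne0$. The claim is immediate if $l$ does not exist, if step $l$ is not critical, or if $\omega_l\le1/4$.

In the remaining case, step $l$ is critical and $\omega_l\in\{1/2,1\}$. The contribution of $B$ to $S_l=s_l+H_{l-1}$ then has magnitude above
$$2^{p-1}\omega_l-\tfrac32\ge\tfrac34\,2^{p-1}\omega_l .$$
So $g_{l+1},\dots,g_i$ have magnitude above $1$ and belong to $B$. Since $B$ is spaced, they are multiples of $2^p\omega_l$. If $\omega_l=1$, this contradicts $|g_i|<2^p$. If $\omega_l=1/2$, no input after $g_l$ has lsb $1/2$, so step $l$ was not critical. This proves (3).

It follows that $|s_i|=|S_i-H_{i-1}|<2^p+1$, and so $|h_i|<1$. Thus $\omega_{i-1}\le1/2$, and (3) gives $|H_{i-1}|<1/4$. If $|h_i|=1/2$, we obtain $|H_i|<3/4$. If $|h_i|>1/2$, then $|Q_i|=2^p$, and both $h_i$ and $H_i$ have the sign of $Q_i$. Therefore $|H_i|=|S_i|-2^p<1/2$. ∎

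We now compare the exponents of the result with those of the operands. Let $X$ and $Y$ be spaced, with integer components and total value $Z\ge0$, and write $\varphi=\varphi_Z$.

Give each $g_i$ the rank $e_i=\operatorname{ex}(g_i)$. If $Y$ is greedy, we may instead use the ranks of Section 1.2 for its components. In both cases $2^{e_i}\le|g_i|\le2^{e_i+1}$, and the tie rule makes the ranks non-decreasing. We use the following notation.

- The **cut** of step $i$ is $k_i=e_i-p+1$.
- $\mu_i$ is the exponent of the last non-zero term among $h_1,\dots,h_i$, or $-\infty$ if there is none.
- Step $i\ge2$ is **flat** if $Z$ has at most two changes in $[k_{i-1}+6,\,k_i-3]$.
- A component $x_j$ of an expansion, $j\ge2$, is **fragile** if it lies within $2^{\operatorname{ex}(x_{j-1})+3}$ of some $\pm2^l$.

**Theorem 2 (Motion of the exponents).** *For such operands the following hold.*

*(a) $\varphi(e_i-1)\le\mu_i\le e_i-p+2$.*

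*(b) If $i\ge2$ and $Z$ has no change in $[k_{i-1}-3,\,k_i+1]$, then $h_i=0$.*

*(c) If $i\ge2$ and $h_i$ is zero, a signed power of two, or a fragile component of the result, then step $i$ is flat.*

*(d) If $g_{i-1}$ and $g_i$ both come from $X$, $g_i$ is not fragile in $X$, and step $i$ is not flat, then $\mu_i=\varphi(e_i)$.*

*Proof.* (a) By (1), $|S_i|<7\cdot2^{e_i}$. If $|H_{i-1}|<2^{k_i+2}$, then $|s_i|<2^{e_i+3}$. By (R2), Theorem 1 and (1), induction therefore gives
$$|Q_i|\le2^{e_i+3},\qquad|h_i|\le2^{k_i+1},\qquad|H_i|<2^{k_i+2}.\tag4$$
This proves the upper bound.

One of $s_i$ and $Q_{i-1}$ has magnitude at least $2^{e_i-1}$. In either case, (R1) and (R2) show that $Q_i$ is a multiple of $2^{k_i-1}$. Since $Z=H_i+Q_i+g_{i+1}+\dots+g_m$, we get
$$H_i\equiv Z\pmod{2^{k_i-1}}.\tag5$$
Thus $|H_i|\ge\|Z\|_{k_i-1}$, and the lower bound follows from (1) and (2).

(b) Suppose that $h_i\ne0$. It is a multiple of $2^{k_{i-1}-1}$, so $|H_i|>2^{k_{i-1}-3}$ by (1). Let $\omega$ be the lsb of the next component of the result, or $\infty$ if there is none. Put $2^c=\min(\omega,2^{k_i+3})$.

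Then $c\ge k_{i-1}$, $H_i\equiv Z\pmod{2^c}$ and $|H_i|<\frac342^c$. Hence $\|Z\|_c>2^{k_{i-1}-3}$. By (2), $Z$ has a change in $[k_{i-1}-3,\,c-2]$, and $c-2\le k_i+1$.

(c) By (a) at step $i-1$, in all three cases $h_i$ lies within $2^{k_{i-1}+4}$ of zero or of a signed power of two. Put $a=k_{i-1}+6$. By (4), $H_i$ is at distance less than $2^{a-1}$ from that number.

So $\lfloor H_i/2^a\rfloor$ has one of the forms $0$, $-1$, $\pm2^l$ or $\pm2^l-1$. In two's complement, each of these has at most two changes at non-negative positions. The claim follows from (5).

(d) By (4), $|s_i-g_i|\le2^{e_{i-1}+3}$. As $g_i$ is not fragile, $2^{e_i}\le|s_i|\le2^{e_i+1}$. Hence $|h_i|\le2^{k_i-1}$, and (5) holds modulo $2^{k_i}$.

By (c), $|h_i|$ is neither zero nor a power of two. Therefore $2^{\mu_i}<|H_i|<2^{\mu_i+1}\le2^{k_i-1}$. It follows that $|H_i|=\|Z\|_{k_i}$, and (2) gives $\mu_i=\varphi(e_i)$. ∎

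Apart from exceptional steps, an exponent thus drops by $p+1$ and then slides down to the next change of $Z$. Two exponents that reach the same change become one.

## 2 Length of a sum of random expansions

### 2.1 Random operands

We assume (H) from now on. An **operand** is the greedy expansion of $Y=2^UW$. Here $W$ is uniform in $\{0,\dots,2^n-1\}$, $U$ is uniform in $\{0,\dots,R-1\}$, and all draws are independent. We set
$$\lambda=\frac1{p+2},\qquad\ell=\Big(\frac2\lambda\Big)^{1/3},\qquad\delta=\lambda\ell=\frac2{\ell^2}.$$

The indicators of the changes of $W$ at positions $0,\dots,n-1$ are independent fair bits. Its ranks are found by a downward scan that accepts a change, skips $p$ positions, and resumes. Each position examined is accepted with probability $1/2$.

So if a window of $q$ positions in $[0,n)$ holds $\bar q$ ranks on average, then $|(p+2)\bar q-q|\le p$. Averaging over $U$, the set $P$ of ranks of $Y$ satisfies
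$$\mathbb E|P|=\lambda n+O(1),\qquad\Pr(j\in P)=\lambda\big(1+O(p/R)\big)\quad(R\le j<n).\tag6$$
Since ranks and exponents are at least $p$ apart, any given integer is a rank with probability at most $2/p$. The same bound holds for exponents.

We will also use the following independence property. Let $Z=X+Y$, where the integer $X\ge0$ is independent of $(U,W)$, and let $a\le n$.

- **(I)** Given $X$, $U$ and the bits of $Y$ at positions $\ge a$, the set $P\cap[a,\infty)$ is determined. The indicators of the changes of $Z$ in $[R,a-2]$ are still independent fair bits.

Indeed, under this conditioning $\lfloor Z/2^U\rfloor$ is uniform modulo $2^{a-U}$.

### 2.2 One addition

The **running sum** starts from the empty expansion $X_0$ and continues with $X_{t+1}=X_t\uplus Y_{t+1}$. Let $N_t$ be the length of $X_t$.

For $t\le2^{p+1}$, the exponents of $X_t$ lie in $[0,n+2R)$. Let $M_t$ be this set of exponents together with the two end points $-2$ and $n+2R$.

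For a finite set $M$, let $V_F(M)$ be the sum of $F((b-a)/\ell)$ over its consecutive points $a<b$. We define
$$u_t=\frac\ell n\,\mathbb EN_t,\qquad\langle\nu_t,F\rangle=\frac\ell n\,\mathbb E\,V_F(M_t).$$
Thus $\langle\nu_t,1\rangle=u_t+\ell/n$ and $\langle\nu_t,x\rangle=1+o(1)$.

A **test function** has the form
$$F(x)=\int_0^\infty\min(x,y)\,G(y)\,dy,$$
where $G$ is smooth on $[0,\infty)$ with bounded support. Then $F(0)=0$, $F''=-G$, and $F$ is constant for large $x$. We put
$$\mathcal BF(x)=2\int_0^xF-xF(x),\qquad\mathcal AF=F''+\mathcal BF .$$

**Theorem 3 (One addition).** *Under (H) and for large $p$, there are numbers $\gamma_t\ge0$, with $\gamma_{-1}=0$, such that for $0\le t<2^{p+1}$,*
$$u_{t+1}\le u_t+2\delta-\gamma_t.\tag7$$
*For each test function $F$ there is also a sequence $\varepsilon\to0$, independent of $t$, such that*
$$\big|\langle\nu_{t+1}-\nu_t,F\rangle-\delta\langle\nu_t,\mathcal AF\rangle\big|\le\varepsilon\,(\delta+\delta u_t+\gamma_t+\gamma_{t-1}).\tag8$$

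*Proof.* Implied constants depend only on $F$. Write $M=M_t$, let $P$ be the set of ranks of $Y_{t+1}$, and put $L=\lceil3\log p\rceil$. We apply Theorem 2 with these ranks, reading $-\infty$ as the end point $-2$.

*The merge.* Take consecutive points $a<b$ of $M$, and let
$$\psi(j)=F\Big(\frac{j-a}\ell\Big)+F\Big(\frac{b-j}\ell\Big)-F\Big(\frac{b-a}\ell\Big).$$
The points of $P$ are more than $p$ apart, and $F$ is constant beyond $p/\ell$. So inserting $P$ into this gap adds exactly $\sum_{j\in P\cap(a,b)}\psi(j)$ to $V_F$.

The function $\psi$ is bounded, vanishes at $a$ and $b$, and has slope $O(1/\ell)$. Its integral over $[a,b]$ is $\ell\,\mathcal BF((b-a)/\ell)$. Summing over the gaps and using (6), we obtain
$$\mathbb EV_F(M\cup P)=\mathbb EV_F(M)+\delta\,\mathbb EV_{\mathcal BF}(M)+O\Big(\frac{\lambda n}\ell+\frac{\lambda np}R+\lambda R\Big).$$

*Classes of steps.* For $i\ge2$, put $d_i=e_i-e_{i-1}$. Step $i$ is *inner* if $3R\le e_{i-1}$ and $e_i\le n$. An inner step is *short* if $d_i\le p/2$, and *long* otherwise. Each rank occurs at most twice, so $O(R)$ steps are not inner. There are $O(\lambda n)$ long steps.

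Fix $a\le b$ in $[3R,n]$ with $d=b-a\le p/2$. Whether $(a,b)$ occurs as a pair $(e_{i-1},e_i)$ depends only on $M$ and $P\cap[a,\infty)$. By (I), given that it occurs, the changes of $Z$ in $[R,\,b-p+2]$ are independent and fair. Every probability attached to a short step below is computed under this conditioning.

*Vanishing errors and flat steps.* Define
$$\Gamma_t=\mathbb E\sum_{i\text{ short}}2^{-d_i},\qquad\gamma_t=\frac{\ell\,\Gamma_t}{32\,n},\qquad\Gamma_{-1}=0 .$$
By Theorem 2(b), a short step has $h_i=0$ with probability at least $2^{-d-5}$. Moreover,
$$N_{t+1}\le N_t+|P|-\#\{i\ge2:h_i=0\}.$$
Taking expectations gives (7).

A short step is flat with probability $O((1+d)^22^{-d})$. We separate $d\le L$ from $d>L$, and count all steps that are not short as flat. The expected number of flat steps is then $O(L^2\Gamma_t+\lambda n+R)$.

By Theorem 2(c), the same bound at time $t-1$ applies to the fragile components of $X_t$. Theorem 2(d) now shows that the expected number of indices with $\mu_i\ne\varphi(e_i)$ is $O(\Xi)$, where
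$$\Xi=L^2(\Gamma_t+\Gamma_{t-1})+\lambda n+R .$$

*Reduction to the map $\varphi$.* The intervals $[e_{i-1},e_i]$ of the inner steps are gaps of $M\cup P$ or single points. Likewise, the intervals $[\mu_{i-1},\mu_i]$ are gaps of $M_{t+1}$ or single points.

Within $[R,n)$, any $p+x$ consecutive positions miss $P$ with probability at most $2^{-x}$. Any $x$ consecutive positions miss the changes of $Z$ with probability $O(2^{-x})$. With Theorem 2(a), this shows that each of the two families leaves an expected length $O(R)$ uncovered. Since $|F(x)|=O(x)$,
$$\mathbb EV_F(M_{t+1})-\mathbb EV_F(M\cup P)=\mathbb E\sum_{i\text{ inner}}\Big[F\Big(\frac{\mu_i-\mu_{i-1}}\ell\Big)-F\Big(\frac{d_i}\ell\Big)\Big]+O\Big(\frac R\ell\Big).$$

On average, $O(n2^{-L})$ positions $e\in[3R,n]$ satisfy $\varphi(e-1)<e-p-L$. Each of them affects the sum by $O(1)$. At every other rank in that interval, both $\mu_i$ and $\varphi(e_i)$ lie in $[e_i-p-L,\,e_i-p+2]$.

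We may therefore drop the long steps, and replace $\mu_i$ by $\varphi(e_i)$ at both ends of the short ones. The total expected error is $O(L\Xi/\ell)$.

*A short gap.* Write
$$\varphi(a)=a-p-1-\xi_a,\qquad\varphi(b)=b-p-1-\xi_b .$$
Outside an event of probability at most $2^{-R}$, we may replace the changes by an infinite sequence of fair bits. Then $\xi_a$ and $\xi_b$ are geometric, with mean $1$ and variance $2$.

If the first $d$ positions examined for $b$ hold no change, then $\xi_b=d+\xi_a$. Otherwise $\xi_b$ is determined by those positions, which are independent of $\xi_a$. The covariance is therefore $2\cdot2^{-d}$.

The new gap is $D=d+\xi_a-\xi_b\ge0$. It has mean $d$, variance $4(1-2^{-d})$ and a bounded third absolute central moment. Taylor's formula gives
$$\mathbb EF(D/\ell)-F(d/\ell)=\delta\,(1-2^{-d})\,F''(d/\ell)+O(\ell^{-3}).$$

*Total.* The sum of $F''(d_i/\ell)$ over the short steps differs from $V_{F''}(M)$ by $O(\lambda n+R)$. Collecting the estimates, we find
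$$\mathbb EV_F(M_{t+1})-\mathbb EV_F(M_t)-\delta\,\mathbb EV_{\mathcal AF}(M_t)=O\Big(\frac{L\Xi}\ell+\frac{\lambda np}R+\frac{\mathbb EN_t}{\ell^3}\Big).$$
Multiplying by $\ell/n$ gives (8) with
$$\varepsilon=O\big(L^3/\ell+p/R+LR\ell^2/n\big),$$
which tends to zero by (H). ∎

### 2.3 Running sum

Let $\widetilde F$ be the test function attached to $G''-yG$. Then
$$\mathcal AF(x)=-G(0)+x\int_0^\infty yG(y)\,dy+\widetilde F(x).\tag9$$
Indeed, the two sides have the same second derivative, the same value at $0$ and the same slope at infinity.

This identity leads to the equation of [10, 11],
$$w_\tau=w_{yy}-yw\quad(y>0),\qquad w(0,\tau)=1.\tag{10}$$
We use two classical facts about it [12]. A distributional solution that is continuous on $y\ge0$ is smooth up to $y=0$ in the interior of its time interval. Bounded solutions obey the comparison principle.

Let $\Phi(\tau)=-w_y(0,\tau)$, where $w$ is the bounded solution on $\tau\ge0$ with $w(y,0)=1$.

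**Theorem 4 (Running sum).** *Assume (H), and let $t=t(p)$ satisfy $1\le t\le2^p$.*

*(i) If $t=o(p^{2/3})$, then $\mathbb EN_t\sim tn/p$.*

*(ii) If $2^{1/3}\,t\,p^{-2/3}\to\tau\in(0,\infty)$, then $(2p)^{1/3}\,\mathbb EN_t/n\to\Phi(\tau)$.*

*(iii) If $t/p^{2/3}\to\infty$, then*
$$\mathbb EN_t\sim\frac{-\operatorname{Ai}'(0)}{\operatorname{Ai}(0)}\,\frac n{(2p)^{1/3}}=\Big(\frac32\Big)^{1/3}\frac{\Gamma(2/3)}{\Gamma(1/3)}\,\frac n{p^{1/3}} .$$

*Proof.* *Part (i).* The upper bound is $\mathbb EN_t\le t\,\mathbb E|P|$.

For the lower bound, choose $G\ge0$ with $G(0)=0$ and $\int yG=1$. Then $0\le F\le1$, and $\mathcal AF=x+O(1)$ by (9). By (7), we have $u_s\le2\delta t=o(1)$ for $s\le t$, and $\sum_{s<t}\gamma_s\le2\delta t$. Summing (8) gives
$$u_t+\ell/n\ge\langle\nu_t,F\rangle\ge(1-o(1))\,\delta t .$$
Since $\ell/n=o(\delta)$, part (i) follows.

*A uniform bound.* Let $u^*$ be the maximum of $u_s$ over $s\le2^{p+1}$. We sum (8) and use (7) to bound the sum of the $\gamma_s$. This gives
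$$\langle\nu_{t_2}-\nu_{t_1},F\rangle=\delta\sum_{t_1\le s<t_2}\langle\nu_s,\mathcal AF\rangle+o(1)\,(1+u^*)\big(1+\delta(t_2-t_1)\big).\tag{11}$$

Take $G(0)=1$. Since $F$ and $\widetilde F$ are $O(x)$, we have $\langle\nu_s,F\rangle=O(1)$ and $\langle\nu_s,\mathcal AF\rangle=-u_s+O(1)$. So the mean of $u_s$ over any $\lfloor1/\delta\rfloor$ consecutive times is $O(1)+o(u^*)$.

By (7), the value just after such a window exceeds this mean by at most $2$. Also $u_s\le2$ for $s\le1/\delta$. Hence $u^*=O(1)$.

*Passing to the limit.* In case (ii), put $s(\theta)=\lfloor\theta/\delta\rfloor$ for $\theta\ge0$. In case (iii), put $s(\theta)=t+\lfloor\theta/\delta\rfloor$ for real $\theta$. For bounded $\theta$ and large $p$, these times lie in $[0,2^{p+1}]$. Define
$$w_p(y,\theta)=1-\langle\nu_{s(\theta)},\min(\cdot,y)\rangle .$$
These functions equal $1$ at $y=0$ and take values in $[-o(1),1]$. They are uniformly Lipschitz in $y$, because $u^*=O(1)$.

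We have $\langle\nu_{s(\theta)},F\rangle=\int G\,(1-w_p)\,dy$. By (11), each smooth average of $w_p$ in $y$ is therefore Lipschitz in $\theta$, up to $o(1)$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $w_p$ converges locally uniformly. The limit $w$ is continuous, with values in $[0,1]$.

Along this subsequence, (9) and (11) give, for $\theta_1<\theta_2$,
$$\Big[\int Gw\,dy\Big]_{\theta_1}^{\theta_2}=G(0)\int_{\theta_1}^{\theta_2}u_{s(\theta)}\,d\theta+\int_{\theta_1}^{\theta_2}\Big(G'(0)+\int(G''-yG)\,w\,dy\Big)d\theta+o(1).$$
Taking $G$ supported away from $0$ shows that $w$ solves (10). We then take $G(0)=1$ and integrate by parts, which yields
$$\int_{\theta_1}^{\theta_2}u_{s(\theta)}\,d\theta\longrightarrow-\int_{\theta_1}^{\theta_2}w_y(0,\theta)\,d\theta .$$

By (7), $u_t$ is at most the mean of the preceding $q$ values plus $2\delta q$. It is also at least the mean of the following $q$ values minus $2\delta q$. Take $q=\lfloor\eta/\delta\rfloor$, let $p\to\infty$, and then let $\eta\to0$. Since $w_y(0,\cdot)$ is continuous, $u_t$ tends to $-w_y(0,\tau)$ in case (ii), and to $-w_y(0,0)$ in case (iii).

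*Identifying the limit.* In case (ii), $M_0$ has a single gap, so $w(y,0)=1$. Thus $u_t\to\Phi(\tau)$.

In case (iii), $w$ solves (10) for all real times. So does the stationary function $\operatorname{Ai}(y)/\operatorname{Ai}(0)$. Their difference vanishes at $y=0$ and has magnitude at most $1$. A non-negative solution of the heat equation is a supersolution of the equation in (10). Comparison from time $-T$ therefore gives
$$\Big|w(y,\theta)-\frac{\operatorname{Ai}(y)}{\operatorname{Ai}(0)}\Big|\le\operatorname{erf}\Big(\frac y{2\sqrt{\theta+T}}\Big).$$
Letting $T\to\infty$, we obtain $w=\operatorname{Ai}/\operatorname{Ai}(0)$. Hence
$$u_t\to-\frac{\operatorname{Ai}'(0)}{\operatorname{Ai}(0)}=3^{1/3}\,\frac{\Gamma(2/3)}{\Gamma(1/3)} .$$
These limits do not depend on the subsequence, and $\ell\sim(2p)^{1/3}$. ∎

### 2.4 Pairwise sum

In a running sum, two exponents have up to $t$ additions in which to meet. In a balanced tree they have only $\log t$, so the length keeps growing for longer.

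**Theorem 5 (Pairwise sum).** *Assume (H). Let $t\le p/2$ be a power of two, and put $\rho=t/p$. Add $t$ operands with $\uplus$ along a complete binary tree. The length $N$ of the result satisfies*
$$\mathbb EN\ge\big(1-C\rho\log^2(1/\rho)-o(1)\big)\frac{tn}p$$
*for an absolute constant $C$. In particular, $\mathbb EN=\Omega(n)$ for some $t=\Theta(p)$.*

*Proof.* For heights $1\le r\le\log t$, put
$$\rho_r=2^r/p,\qquad J_r=\lceil2\log(1/\rho_r)\rceil+1,\qquad K_r=\sum_{r\le r'\le\log t}(J_{r'}+2).$$
Then $K_r=O(\log^2(1/\rho_r))$. We set $K_{1+\log t}=0$.

At each node of height $r$ we select a set of exponents that are more than $K_{r+1}$ apart. At a leaf we select them all, which is allowed since $p>K_1$. The leaves hold $(1+o(1))\,tn/p$ selected points on average.

Consider a node of height $r\ge1$ and value $Z$, whose children have selected sets $A'$ and $A''$. We make two deletions.

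1. We delete each point that lies within $K_r$ of the other set.
2. We delete each remaining point $e$ such that $Z$ has no change in $[e-p-J_r,\,e-p-2]$.

Theorem 2(a), with exponents as ranks, sends every survivor $e$ to an exponent of the result in $[e-p-J_r,\,e-p+2]$. These images are more than $K_{r+1}$ apart, and we select them. So $N$ is at least the initial number of points minus the number of deletions.

*The second deletion.* A position in $[3R,n]$ meets the condition with probability at most $\rho_r^2$. The $t/2^r$ nodes of height $r$ therefore lose at most $\rho_r\,tn/p$ such points on average.

A point deleted outside $[3R,n]$ comes from a leaf exponent within $O(R)$ of one end of the range. There are $O(tR/p)=o(tn/p)$ of these in the whole tree.

*The first deletion.* Let $\alpha(j)$ be the probability that $A''$ meets $[j-K_r,\,j+K_r]$. Each point of $A''$ lies within $K_1$ of its leaf exponent minus $(r-1)p$. An interval of length $3K_1$ thus holds $O(\rho_rK_1)$ points of $A''$ on average. It follows that the mean of $\alpha(j+h)$ over $0\le h<K_1$ is $O(\rho_rK_r)$.

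The construction commutes with multiplying all the leaves by $2^h$. This changes the law of each shift $U$ by $h/R$ in total variation. Hence, by (H),
$$|\alpha(j+h)-\alpha(j)|\le2^{r-1}K_1/R=O(\rho_r).$$
So $\alpha(j)=O(\rho_rK_r)$ for every $j$. The sets $A'$ and $A''$ are independent and have the same law. The first deletion therefore removes $O(\rho_rK_r)\,tn/p$ points on average at height $r$.

Finally, $\sum_r\rho_rK_r=O(\rho\log^2(1/\rho))$, which proves the bound. For the last claim, choose $\rho$ between $c$ and $2c$ for a small constant $c>0$. ∎

## Conclusion

Under (H), the fragmentation reported in [1] has an exact law for a running sum. The components settle at a mean spacing of $1.728\ldots p^{1/3}$ bits, and the number of additions needed to approach it is of order $p^{2/3}$. Pairwise summation can bring the spacing down to a constant.

These are statements about mean lengths for large $p$, with unbounded exponents. For $p=53$ the formula gives about $6.5$ bits per component. The proof gives no usable error term at that precision, and the exponent range of the double format is too narrow for the regime (H).

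Three questions remain open here: the fluctuations of the length, its limit for pairwise sums with $t\gg p$, and the corresponding law for multiplication.
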